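\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{densprop}{Density Property}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diamon}{\lozenge}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\lin}[1]{\langle #1 \rangle}

\title{A short proof that message-passing \\ neural networks capture MPLang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the translation of the language MPLang into
message-passing neural networks (MPNNs). Geerts, Steegmans and Van
den Bussche gave an exact translation for the ReLU activation
function, and another for arbitrary continuous activation functions,
assuming bounded degree and bounded features. We obtain both from one
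short induction and one identity between real functions. The argument
never merges two networks and never estimates a value. As a result,
the boundedness assumptions disappear: every MPLang expression is
equivalent to an MPNN on all inputs. We also give a short proof of
their theorem on approximation by ReLU networks.
\end{abstract}

\section{Introduction}

A message-passing neural network (MPNN) \cite{gilmer} transforms the
numerical features of the nodes of a graph in a sequence of layers.
Each layer sums over neighbors, applies an affine map, and then
applies one activation function to all components. Geerts, Steegmans
and Van den Bussche \cite{gsv} introduced the language MPLang, in which
these three operations may be nested freely, and asked whether this
freedom adds expressive power.

The obstacle is visible in a sum $f(e_1)+g(e_2)$. The proof in
\cite{gsv} builds a network for each summand and merges the two. For
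this, the networks must be padded to equal depth, their layers must be
brought to a common activation function, and their matrices must be
combined in blocks. For general $f$ and $g$, the common activation
function is glued together from shifted pieces, which requires bounds
on all intermediate values.

Can the merging be avoided? We grow a single network instead, in which
every layer evaluates one more subexpression and keeps all earlier
ones available. Any activation function satisfying
$\sigma(x)-\sigma(-x)=x$ can keep values available in this way. The key
observation is that this equation fixes only the odd part of $\sigma$.
\emph{The even part remains free, and can compute whatever we like.}

We prove all three theorems of \cite{gsv}, each in a form that
includes the original. (Numbers refer to the arXiv version.)
\begin{enumerate}
\item
  Expressions that apply only ReLU can be converted into ReLU networks
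  \cite[Theorem~4.1]{gsv}. We show this for any nonempty set of
  functions satisfying the above equation (Theorem~\ref{thmrelu}).
\item
  Arbitrary expressions can be converted into MPNNs over graphs of
  bounded degree with bounded features \cite[Theorem~5.1]{gsv}. We
  deduce this from the first result by a substitution, and need
  neither bound (Theorem~\ref{thmcont}).
\item
  Over graphs of bounded degree with features from a compact set,
  arbitrary expressions can be approximated using ReLU alone
  \cite[Theorem~6.2]{gsv}. We show this by a closure argument, for any
  bounded set of features (Theorem~\ref{thmapprox}).
\end{enumerate}

After a discussion of earlier work in Section~\ref{secrel} and the
definitions in Section~\ref{secdefs}, the three theorems occupy
Sections \ref{secrelu}, \ref{secont} and \ref{secapprox}.
Section~\ref{seconc} returns to some questions raised in \cite{gsv}.
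The proofs use no result from the cited works.

\section{Related work} \label{secrel}

The closest work is \cite{gsv}, to which we owe the definitions and
the original statements. Two of its ideas reappear here. Its Lemma~4.4
removes identity layers by means of the familiar equation
$x=\ReLU(x)-\ReLU(-x)$, and its Lemma~5.2 designs a new activation
function to perform two tasks at once. There, the two tasks are given
disjoint intervals of the real line. We give them to the even and the
odd part of the function, and this is what makes bounds unnecessary.

Evaluating subformulas one after another in a single network, with a
component reserved for each, is the method by which Barcel\'o et
al.~\cite{barcelo-logic} translate graded modal logic; see also the
survey by Kuusisto and Lutz \cite{kl}. In that setting the stored
values are $0$ and $1$, which the activation function leaves
unchanged. Our induction adapts this method to real values.

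The pair $(\ReLU(x),\ReLU(-x))$ is known as the concatenated ReLU
\cite{crelu}. It is also known that several other common activation
functions have a linear odd part, and so represent the identity with
two neurons; see Jentzen et al.~\cite[Section~2.2.2]{jentzen} for
softplus, and the ``even-linear'' functions of Theiss et
al.~\cite{theiss}. We are not aware of an earlier use of this class to
simulate arbitrary activation functions in MPNNs, or of an earlier
proof of Theorem~\ref{thmcont}.

MPLang has since been studied by Barcel\'o, Geerts, Lanzinger,
Pakhomenko and Van den Bussche \cite{logical-view,boolean-power}. They
remark that the ReLU translation extends to idempotent functions from
which the identity can be recovered by affine transformations. They
also state that expressions over a set $\Sigma$ of functions correspond
to networks over $\Sigma\cup\{\id\}$
\cite[Proposition~3.1 of the arXiv version]{logical-view}. This holds
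if different components of a layer may use different functions. With
one activation function per layer it fails in general, as
Example~\ref{extanh} shows, so it does not provide a route to
Theorem~\ref{thmcont}.

\section{Models and languages} \label{secdefs}

We use the notions of \cite{gsv}, in a notation that brings out their
linear structure. The input arity $d$ is arbitrary, and fixed
throughout.

\subsection{Global feature map transformers}

Graphs are finite, undirected and loop-free. An \emph{input} is a
triple $(G,\chi,v)$ consisting of a graph $G$, a feature map
$\chi:V(G)\to\Rb^d$, and a node $v$ of $G$. A \emph{query} is a
real-valued function on inputs. A \emph{global feature map transformer
(GFMT)} of type $d\to r$ is an $r$-tuple of queries.

Under pointwise operations, the queries form a real vector space. We
write $1$ for the constant query, and $P_i$ for the query returning the
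$i$-th component of $\chi(v)$. For a query $u$ and a function
$f:\Rb\to\Rb$, we put $f(u):=f\circ u$ and
\[
  (\Diamon u)(G,\chi,v) := \sum_{v' \text{ adjacent to } v} u(G,\chi,v').
\]
Note that $\Diamon$ is a linear operator.

\subsection{MPLang}

The expressions of MPLang are generated by
\[
  e ::= 1 \mid P_i \mid ae \mid e+e \mid f(e) \mid \Diamon e,
\]
with $1\le i\le d$, $a\in\Rb$, and $f:\Rb\to\Rb$ continuous. Through
the operations just defined, each expression denotes a query, for which
we use the same symbol. A tuple of expressions thus expresses a GFMT\@.
Requiring every $f$ to belong to a set $\setF$ gives the fragment
\emph{$\setF$-MPLang}.

\subsection{Message-passing neural networks}

A \emph{layer} $(W_1,W_2,b,\sigma)$, also called a $\sigma$-layer,
consists of two real $r\times m$ matrices, a vector $b\in\Rb^r$, and a
continuous \emph{activation function} $\sigma:\Rb\to\Rb$. It turns a
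tuple $H=(h_1,\dots,h_m)$ of queries, viewed as a column, into the
$r$-tuple
\[
  \sigma(W_1H+W_2\,\Diamon H+b),
\]
where $\Diamon$ and $\sigma$ act on each component. An \emph{MPNN} is a
nonempty finite sequence of layers of matching dimensions. It expresses
the GFMT obtained by applying these layers in order to
$(P_1,\dots,P_d)$. In an \emph{$\setF$-MPNN}, all activation functions
belong to $\setF$, except that the last one may be the identity $\id$.
When $\setF$ consists only of $\ReLU:x\mapsto\max(0,x)$, we speak of
ReLU-MPLang and ReLU-MPNNs.

The displayed formula shows that MPLang can express every MPNN\@. For
the other direction, it is convenient to rephrase that formula using
the vector space
\[
  \lin{H} := \operatorname{span}
  \{1,\ h_1,\dots,h_m,\ \Diamon h_1,\dots,\Diamon h_m\}.
\]
\begin{itemize}
\item[$(*)$]
  For any $u_1,\dots,u_r\in\lin{H}$ and any continuous $\sigma$, some
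  $\sigma$-layer turns $H$ into $(\sigma(u_1),\dots,\sigma(u_r))$.
\end{itemize}
Indeed, the coefficients of $u_j$ supply the $j$-th rows of $W_1$,
$W_2$ and $b$.

\section{From MPLang to MPNN under ReLU and its relatives}
\label{secrelu}

Call a continuous function $\sigma$ \emph{lossless} if
$\sigma(x)-\sigma(-x)=x$ for all real $x$. Equivalently, $\sigma(x)$ is
$x/2$ plus an even function. The basic example is
$\ReLU(x)=x/2+|x|/2$.

\begin{theorem} \label{thmrelu}
Let $\setF$ be a nonempty set of lossless functions, for instance
$\{\ReLU\}$. Then $\setF$-MPNNs can express every GFMT that
$\setF$-MPLang can.
\end{theorem}

\begin{proof}
Given a tuple of $\setF$-MPLang expressions, list its non-atomic
subexpressions as $e_1,\dots,e_n$, shorter ones first, and put
\[
  S_k := \{1,P_1,\dots,P_d,e_1,\dots,e_k\}.
\]
We construct tuples $H_0,\dots,H_n$ with $S_k\subseteq\lin{H_k}$, each
obtained from the previous one by a single layer. We start from
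$H_0:=(P_1,\dots,P_d)$.

Suppose $S_{k-1}\subseteq\lin{H_{k-1}}$. The expression $e_k$ has one
of the forms $au$, $u+u'$, $\Diamon u$ or $\sigma(u)$, with
$u,u'\in S_{k-1}$ and $\sigma\in\setF$. In the first three cases, pick
any $\sigma\in\setF$. By $(*)$, a $\sigma$-layer turns $H_{k-1}$ into
\[
  H_k := \bigl(\sigma(s),\,\sigma(-s)\bigr)_{s\in S_{k-1}}.
\]
For every $s\in S_{k-1}$, the vector space $\lin{H_k}$ contains
\[
  \sigma(s), \qquad s=\sigma(s)-\sigma(-s), \qquad
  \Diamon s=\Diamon\sigma(s)-\Diamon\sigma(-s).
\]
So it contains $S_{k-1}$, and also $e_k$, whichever form $e_k$ has.

Finally, the given expressions all lie in $S_n\subseteq\lin{H_n}$, so
by $(*)$ one $\id$-layer outputs them.
\end{proof}

\section{Arbitrary activation functions} \label{secont}

Lossless functions may look special, but on either half-line they can
agree with any continuous function. That suffices for the general case.

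\begin{theorem} \label{thmcont}
MPNNs can express every GFMT that MPLang can, over all graphs and all
feature maps.
\end{theorem}

\begin{proof}
For continuous $f:\Rb\to\Rb$, define
\[
  f_+(x) := f(|x|)+\frac{x-|x|}{2}, \qquad
  f_-(x) := f(-|x|)+\frac{x+|x|}{2}.
\]
Each is $x/2$ plus a continuous even function, hence lossless. Since
$f_+(x)=f(x)$ for $x\ge0$ and $f_-(x)=f(x)$ for $x\le0$, we have
\begin{equation} \label{eqsplit}
  f(x) = f_+\bigl(\ReLU(x)\bigr)+f_-\bigl(x-\ReLU(x)\bigr)-f(0).
\end{equation}
Indeed, the right-hand side is $f(x)+f(0)-f(0)$ for $x\ge0$, and
$f(0)+f(x)-f(0)$ for $x\le0$. Rewrite each function application of the
given expressions by (\ref{eqsplit}), innermost first. The resulting
expressions apply only lossless functions, so Theorem~\ref{thmrelu}
converts them into an MPNN.
\end{proof}

As in \cite{gsv}, the network may use activation functions that do not
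occur in the expression. This cannot be avoided.

\begin{example} \label{extanh}
Let $d=1$ and $e=P_1+\tanh(P_1)$. Because $\tanh$ is odd, three layers
suffice. The first computes $(y,z)=(\ReLU(P_1),\ReLU(-P_1))$. The
second applies $\tanh_+$ to $(y,-y,z,-z)$, which yields
\[
  (h_1,h_2,h_3,h_4)=(\tanh y,\ \tanh y-y,\ \tanh z,\ \tanh z-z).
\]
The third outputs $2h_1-h_2-2h_3+h_4=e$.

In contrast, no MPNN made of $\tanh$-layers and $\id$-layers expresses
$e$. On the one-node graph with feature $x$, such a network computes a
bounded function of $x$ if it has a $\tanh$-layer, and an affine
function otherwise. The function $x+\tanh x$ is neither.
\end{example}

\section{Approximation by ReLU-MPNNs} \label{secapprox}

If only ReLU is available, we must settle for approximation. The one
analytic fact we need is the classical approximation by polygonal
lines.

\begin{densprop}
On a compact interval, every continuous $f$ is a uniform limit of
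functions of the form $g(x)=c+\sum_{i<m}c_i\ReLU(x-t_i)$.
\end{densprop}

To see this, let $g$ interpolate $f$ linearly on a subdivision
$t_0<\dots<t_m$ of the interval. Then $g$ has the stated form, where
$c=f(t_0)$, $c_0$ is the first slope, and each further $c_i$ is the
change of slope at $t_i$. Since $f$ is uniformly continuous, the error
tends to zero with the mesh.

Fix a natural number $p$ and a bounded set $X\subseteq\Rb^d$. For a
query $u$, let $\|u\|\in[0,\infty]$ be the supremum of $|u(G,\chi,v)|$
over the inputs in which $G$ has maximum degree at most $p$ and $\chi$
takes its values in $X$.

\begin{theorem} \label{thmapprox}
For every MPLang expression $e$ and every $\epsilon>0$, some
ReLU-MPLang expression $e'$ satisfies $\|e-e'\|\le\epsilon$.
\end{theorem}

By Theorem~\ref{thmrelu}, this $e'$ is computed by a ReLU-MPNN.

\begin{proof}
Let $A$ be the set of queries $u$ with $\|u\|<\infty$ that are
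$\|\cdot\|$-limits of ReLU-MPLang expressions. It contains $1$ and the
$P_i$. By the triangle inequality, it is a vector space and is closed
under limits. It is also closed under $\Diamon$ and $\ReLU$, since
these operations belong to ReLU-MPLang, map $0$ to $0$, and are
Lipschitz:
\[
  \|\Diamon u-\Diamon w\|\le p\,\|u-w\|, \qquad
  \|\ReLU(u)-\ReLU(w)\|\le\|u-w\|.
\]
Now let $u\in A$ and let $f$ be continuous. By the above, $g(u)\in A$
for every $g$ of the form in the Density Property. That property,
applied to an interval containing $[-\|u\|,\|u\|]$, makes $f(u)$ a
limit of such queries, so $f(u)\in A$. Thus $A$ is closed under all
operations of MPLang, and $e\in A$.
\end{proof}

\section{Concluding remarks} \label{seconc}

The conclusion of \cite{gsv} asks for counterexamples showing that the
bounds on degree and features are needed, both for exact translation
and for approximation. For exact translation, Theorem~\ref{thmcont}
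shows that there are none. For approximation, both bounds are needed.
By induction, using $|\ReLU(x)|\le|x|$, each ReLU-MPLang expression has
constants $C$ and $k$ such that its absolute value is at most
$C(1+p)^k(1+R)$ whenever the degree is at most $p$ and the features lie
in $[-R,R]^d$. Hence it is at infinite uniform distance from
$\exp(P_1)$ over one-node graphs with arbitrary features, and from
$\exp(\Diamon 1)$ over stars with zero features.

Another question in \cite{gsv} is for which further sets $\setF$ the
fragment $\setF$-MPLang can, or cannot, be translated into
$\setF$-MPNNs. Example~\ref{extanh} rules out $\{\tanh\}$ and
$\{\tanh,\id\}$. On the positive side, Theorem~\ref{thmrelu} covers the
softplus function $\ln(1+\exp x)$, and every $x\gamma(x)$ with $\gamma$
continuous and $\gamma(x)+\gamma(-x)=1$, such as GELU and SiLU\@. In
particular, idempotence is not required. We leave open an exact
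characterization of these sets.

\end{document}
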